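\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem,booktabs,hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\pos}[1]{[#1]_+}
\DeclareMathOperator{\trop}{trop}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Pair neutrality extends to the fleet until a third job writes\\[2pt]
\large\mdseries Conservation laws and the onset of chaos for identical jobs\\
under work-conserving, uncapped sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
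Le Roux Tardif proved that two identical checkpointing jobs on anonymous
resources keep their phase gap for ever, provided a write is shorter than the
compute interval. We extend this conservation law to fleets of any size. Take
$N\ge3$ identical jobs at distinct phases, with work-conserving storage and no
binding power cap. Every trajectory on which no three jobs write at once
conserves $\lfloor N/2\rfloor$ explicit quantities $H_1,H_2,\dots$, and two
such trajectories separate at most quadratically in the number of firings. If
$H_1\le d/2$ at launch, where $d$ is the solo write duration, a third writer
never appears. The constant $1/2$ cannot be raised for any $N$: at every load
$L\le1/48$, the trajectories launched with $H_1=(1+9L)d/2$ have positive
entropy. We also treat general fleets, in which each job uses one memoryless
anonymous resource at a time, at positive rates. There we prove the conjecture
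that anonymity forbids pairwise coupling, and a version of it for unequal jobs.
From the classical product-form measure we deduce that, for any number of
identical jobs and any cap, almost no launch clusters asymptotically.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A training job stops at regular intervals to write a checkpoint, and jobs that
write together slow one another down. An operator would like to know what many
such collisions do to a schedule. They might pull the jobs into phase, as pulse
coupling does in the model of Mirollo and Strogatz \cite{ms}. They might
scramble the schedule, or they might leave its structure intact.

Le Roux Tardif \cite{lrt} answered the question for a pair. A resource is
\emph{anonymous} when the rate it gives each user depends only on the number of
users. Two identical jobs that share storage and power in this way, with write
duration $d$ below the compute time $T$, keep their gap exactly
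\cite[Theorem~4]{lrt}. For larger fleets that paper shows that the firing order
and the collision-free schedules persist, and it computes the uncapped return
map on the transient branch where all writes overlap. The long-run behaviour of
a contending fleet is studied there by simulation. Nearby trajectories appear
to separate exponentially in most launches, and no clustering is detected.

We show that the pair theorem is the first case of a conservation law for $N$
jobs. Under work-conserving, uncapped sharing, the law holds as long as there
are never three \emph{simultaneous writers}. Overlapping pairs then travel
through the fleet, change partners and recover their overlaps exactly. The
reason is that the firing map is a reduction of the ultradiscrete
Lotka--Volterra equation, a known soliton system \cite{ttms}. Once three writes
meet, the same model can be chaotic.

\paragraph{Contributions.} Each item is proved below. The first two are the
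main results. They concern $N\ge3$ identical jobs at distinct phases, with
work-conserving storage and no binding cap.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{(Theorem~\ref{th:main})} Trajectories with at most two
simultaneous writers conserve $\lfloor N/2\rfloor$ explicit quantities $H_m$.
They separate at most quadratically and have zero entropy. Every launch with
$H_1\le d/2$ gives such a trajectory (\S\ref{sec:fleet}).
\item \textbf{(Theorem~\ref{th:chaos})} For every $N\ge3$ and every $c>1/2$,
the launches with $H_1<cd$ have positive entropy once $Nd/T$ is small enough.
The threshold in (i) is therefore sharp (\S\ref{sec:chaos}).
\item \textbf{(Theorem~\ref{th:pair})} Any two jobs, identical or not, conserve
their lag measured in solo time. Any number of exclusive phases and of
memoryless anonymous resources with positive rates is allowed. This proves
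Conjecture~17 of \cite{lrt} and removes the hypothesis $d<T$ from its pair
theorem (\S\ref{sec:pair}).
\item \textbf{(Propositions~\ref{prop:measure} and \ref{prop:sync})} Under the
assumptions of (iii), for any $N$, the flow preserves the product-form measure
of queueing theory. Among identical jobs almost no launch clusters
asymptotically, and no launch with distinct phases tends to synchrony. The
measure itself is classical \cite{bcmp,kelly,bp} (\S\ref{sec:measure}).
\end{enumerate}

\paragraph{Scope.} We work in the deterministic model of \cite{lrt}, with
blocking checkpoints, and no proof uses simulation. The chaotic launches that
we construct form a Cantor set, and we do not claim that chaos has positive
probability. Section~\ref{sec:earlier} identifies the methods taken from
earlier work.

\section{Model}
\label{sec:model}

\begin{definition}[General fleet]
Each of $N$ jobs repeats its own finite cycle of phases. A phase requires a
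fixed positive amount of work from one resource. Several phases may use the
same resource.
\end{definition}

\begin{assumption}[Exclusive phases, memoryless anonymous resources]
\label{as:anon}
A job is in exactly one phase at a time. When $n$ jobs use resource $r$, each
of them works at a rate $v_r(n)>0$.
\end{assumption}

We measure the work of each phase by its solo duration, so that $v_r(1)=1$.
Let $P_i$ be the total work in a cycle of job $i$, and let
$\theta_i\in\mathbb R$ be its accumulated work. Its \emph{position} is
$\theta_i$ modulo $P_i$, and its phases are half-open arcs $[a,b)$ of that
circle. If job $i$ uses resource $r$, which has $n_r(\theta)$ users, then
\begin{equation}
\dot\theta_i=v_r(n_r(\theta)).
\label{eq:flow}
\end{equation}
The rates are bounded above and away from zero. A bounded time interval
therefore contains finitely many phase changes, with affine motion between
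them, and the forward solution is unique. So is the backward solution, which
reads the arcs as $(a,b]$. Thus \eqref{eq:flow} defines a flow of bijections
$\Phi_t$ on the torus of positions. By uniqueness and symmetry, two identical
jobs that coincide once coincide always. Distinct positions of identical jobs
therefore stay distinct and keep their cyclic order
(compare \cite[Proposition~14]{lrt}).

The two-phase model of \cite{lrt} is a general fleet for every storage rule $f$
and every power cap $C$. Its basic case, $f\equiv1$ and $C\ge N$, is the
following.

\begin{definition}[Standard fleet]
\label{def:standard}
The jobs are identical and at distinct positions on a circle of length
$P=d+T$. A job writes on $[0,d)$ and computes on $[d,P)$. Each of $n$ writers
advances at rate $1/n$, and computing jobs advance at rate $1$. The \emph{load}
is $L=Nd/T$. A job \emph{fires} when it starts a write. We launch at a firing
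and denote the successive firing times of the whole fleet by
$0=s_0<s_1<\cdots$. A trajectory is \emph{two-writer} if at no time $t\ge0$
three jobs are writing.
\end{definition}

Call two trajectories $(n,\delta)$-separated if one of their first $n$ firing
intervals $s_{k+1}-s_k$ differs by more than $\delta$. For a family of
trajectories, let $\mathcal N(n,\delta)$ be the largest size of a pairwise
separated subfamily. The \emph{entropy} of the family is
$\lim_{\delta\to0}\limsup_n n^{-1}\log\mathcal N(n,\delta)$. We write
$\pos{a}=\max(a,0)$.

\section{Order two: every pair is neutral}
\label{sec:pair}

\begin{theorem}[Neutrality of an arbitrary pair]
\label{th:pair}
In a general fleet of two jobs, $\theta_1-\theta_2$ is constant. Consequently:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item if the jobs are identical, every trajectory is periodic, with one cycle
of each job per period, and all firing gaps repeat exactly;
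\item in general, the ratio of the numbers of cycles completed by jobs $1$ and
$2$ tends to $P_2/P_1$, as it would without contention.
\end{enumerate}
\end{theorem}

\begin{proof}
If the jobs use the same resource $r$, both advance at $v_r(2)$. Otherwise each
is alone on its resource and both advance at rate $1$. Hence
$\dot\theta_1=\dot\theta_2$ at all times. When $P_1=P_2$, both positions return
to their initial values at the moment job $1$ has advanced by $P_1$, which
gives (a). Job $i$ completes $\theta_i/P_i+O(1)$ cycles, and
$\theta_i\to\infty$, which gives (b).
\end{proof}

Part (a) is Conjecture~17 of \cite{lrt}, without its recurrence hypothesis.
Part (b) bears on the unequal pair behind a binding cap in
\cite[\S8.1]{lrt}, whose gap in real time has a nonconstant increment. That
dependence disappears in the coordinates $\theta_i$, and it cannot lock the
pair.

\section{Any order: no asymptotic clustering from a typical launch}
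\label{sec:measure}

The density below is the product form of a closed network of symmetric queues,
which is known to be insensitive to the service distributions
\cite{bcmp,kelly,bp}. We give a direct proof for the deterministic flow.

\begin{proposition}[Invariant measure]
\label{prop:measure}
For every general fleet, $\Phi_t$ preserves the measure with density
\[
\rho(\theta)=\prod_r\prod_{k=1}^{n_r(\theta)}\frac1{v_r(k)} .
\]
For each closed set $Z$, the launches outside $Z$ whose distance to $Z$ tends
to zero have Lebesgue measure zero. In particular, among identical jobs the
smallest gap tends to zero for almost no launch.
\end{proposition}

\begin{proof}
Fix $t$. The order of the phase changes up to time $t$ divides the torus into
finitely many polyhedra, on each of which $\Phi_t$ is affine. Discard the
launches with a phase change at time $0$ or $t$, and those with two
simultaneous changes. The latter arise by flowing backward from faces of
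codimension two. So the discarded launches and their images lie in finitely
many hyperplanes.

Along any other trajectory, suppose job $i$ changes phase and the velocity
vector jumps from $X^-$ to $X^+$. This multiplies the derivative of the flow by
$I+(X^+-X^-)e_i^{\mathsf T}/X_i^-$, whose determinant is $X_i^+/X_i^-$. The
product $\rho\,\dot\theta_i$ is the density $\rho$ of the fleet with job $i$
removed, so it does not jump. The determinant therefore equals
$\rho^-/\rho^+$. Multiplying over the phase changes gives
\begin{equation}
\det D\Phi_t(\theta)=\rho(\theta)/\rho(\Phi_t\theta).
\label{eq:jac}
\end{equation}
Since $\Phi_t$ is a bijection, a change of variables proves invariance.

The measure is finite and equivalent to Lebesgue measure. By Poincar\'e
recurrence, almost every trajectory returns arbitrarily close to its launch at
arbitrarily late times. Such a trajectory cannot converge to a closed set that
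misses its launch. For the last claim, let $Z$ be the set where two positions
coincide.
\end{proof}

Convergence to full synchrony can be excluded without an exceptional set.

\begin{proposition}[Synchrony under any cap]
\label{prop:sync}
In a general fleet of identical jobs, no trajectory with distinct positions
converges to the synchronous set.
\end{proposition}

\begin{proof}
Otherwise, from some time on, the jobs lie in an arc shorter than every phase,
so they cross phase boundaries one boundary at a time. Number them from the
front, and consider a boundary from resource $r$ to a resource $r'\ne r$. The
gap $g$ between jobs $j$ and $j+1$ changes only while exactly $j$ jobs have
crossed. This lasts $g/v_r(N-j)$, so $g$ is multiplied by
$v_{r'}(j)/v_r(N-j)$. Over a cycle the multiplier is
\begin{equation}
\lambda_j=\prod\frac{v_r(j)}{v_r(N-j)},
\label{eq:lambda}
\end{equation}
with one factor for each entry into a resource $r$ from a different one. Since
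$\lambda_j\lambda_{N-j}=1$, the product of the $N-1$ gaps returns to the same
positive value after every cycle. The gaps cannot all tend to zero.
\end{proof}

\begin{remark}
Near synchrony, \eqref{eq:lambda} extends the spectrum of
\cite[Proposition~12]{lrt} to every cap, again with determinant one. The
determinants $1.50$ and $24$ reported for capped fleets in
\cite[\S8.2]{lrt} are thus no obstruction to an invariant measure. By
\eqref{eq:jac}, a Jacobian taken between states with different occupancies need
not be one.
\end{remark}

\section{Two writers: neutrality of the whole fleet}
\label{sec:fleet}

From now on the fleet is standard and $N\ge3$. At a firing, give the label $1$
to the job that fires and the label $0$ to the job just ahead of it. Label the
others $2,\dots,N-1$ in the order in which they will fire. Let $g_j>0$ be the
distance from job $j+1$ forward to job $j$, with indices modulo $N$. The
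\emph{overlaps} are
\begin{equation}
x_j=d-g_j,\qquad \sum_{j=0}^{N-1}x_j=(N-1)d-T .
\label{eq:sum}
\end{equation}
Let $x^k$ be the overlap vector at time $s_k$, with the labels reset at each
firing.

Call $S\subset\{0,\dots,N-1\}$ \emph{admissible} if it does not contain both
$0$ and $N-1$. Its \emph{runs} are its maximal blocks of consecutive integers.
For $1\le m\le\lfloor N/2\rfloor$, define
\begin{equation}
H_m(x)=\max\Bigl\{\sum_{j\in S}x_j:\ S\text{ admissible with exactly }m
\text{ runs}\Bigr\}.
\label{eq:H}
\end{equation}
For $N=2$ this formula would give $d$ minus the smaller gap, which is the
invariant of the pair theorem.

\begin{theorem}[Fleet neutrality]
\label{th:main}
Consider a standard fleet with $N\ge3$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item On every two-writer trajectory, $H_m(x^k)$ is independent of $k$ for each
$m\le\lfloor N/2\rfloor$.
\item If $H_1(x^0)\le d/2$, the trajectory is two-writer, and all its firing
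intervals are at least $d-H_1(x^0)$. Such launches exist if and only if
$(N-2)d\le T$.
\item There is a constant $c_N$, depending only on $N$, such that any two
two-writer trajectories satisfy
\[
|s_n-\tilde s_n|\le c_N\,n^2\,\|x^0-\tilde x^0\|_\infty\qquad(n\ge1).
\]
The family of two-writer trajectories has zero entropy.
\end{enumerate}
\end{theorem}

\subsection{The firing map}

\begin{lemma}
\label{lem:map}
No three jobs write at once during $[s_k,s_{k+1}]$ if and only if $x=x^k$
satisfies
\begin{equation}
x_0+x_{N-1}\le d,\qquad 2\pos{x_0}+x_1\le d .
\label{eq:two}
\end{equation}
In that case $s_{k+1}-s_k=d-x_1$ and $x^{k+1}=F(x)$, where
\begin{equation}
F(x)=\bigl(x_1+\pos{x_0},\ x_2,\dots,x_{N-2},\ x_{N-1}-\pos{x_0},\ x_0\bigr).
\label{eq:F}
\end{equation}
For $N=3$ the block $x_2,\dots,x_{N-2}$ is empty.
\end{lemma}

\begin{proof}
Job $N-1$ is at position $g_0+g_{N-1}$. The first inequality says that it is
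computing, and hence that jobs $2,\dots,N-1$ all are. If it fails, jobs $1$,
$0$ and $N-1$ are all writing. Assume it holds. Then job $2$ fires next, after
a time $g_1=d-x_1$.

Job $0$ has $\pos{x_0}$ left to write. Sharing with job $1$, it needs a time
$2\pos{x_0}$. The second inequality says exactly that it has finished when job
$2$ fires. In that case jobs $0$ and $1$ each lose $\pos{x_0}$ relative to all
the others, and every rate is $1$ for the rest of the interval. So $g_1$
decreases by $\pos{x_0}$, $g_{N-1}$ increases by the same amount, and the other
gaps are unchanged. Shifting the labels by one gives \eqref{eq:F}.
\end{proof}

We study $F$ on all of $\mathbb R^N$. Along an orbit, put $u_k=x_0^k$ and
$w_{k+1}=x_1^k$. Reading off the coordinates in \eqref{eq:F} gives
\begin{gather}
x^k=\bigl(u_k,\ w_{k+1},\dots,w_{k+N-2},\ w_{k+N-1}+\pos{u_k}\bigr),
\label{eq:xuw}\\
u_{k+1}=w_{k+1}+\pos{u_k},\qquad w_{k+N}=u_k-\pos{u_{k+1}} .
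\label{eq:uw}
\end{gather}
Eliminating $w$ yields $u_{k+N}-u_k=\pos{u_{k+N-1}}-\pos{u_{k+1}}$. This is a
travelling-wave reduction of the ultradiscrete Lotka--Volterra equation.

If $R$ is a rational function written without subtraction, set
\[
\trop R(p)=\lim_{t\to\infty}t^{-1}\log R(e^{tp_1},\dots,e^{tp_N}).
\]
This operation turns products, quotients and sums into sums, differences and
maxima. It therefore turns the solution of
\begin{equation}
y_{k+1}=W_{k+1}(1+y_k),\qquad W_{k+N}=\frac{y_k}{1+y_{k+1}},
\label{eq:rat}
\end{equation}
as a function of $(y_0,W_1,\dots,W_{N-1})$, into the solution of
\eqref{eq:uw}.

\subsection{The conserved quantities}

With an indeterminate $\zeta$, let
\[
B(W)=\begin{pmatrix}1&W\\ \zeta&W\end{pmatrix},\qquad
M(y)=\begin{pmatrix}1&y\\ \zeta(1+y)&0\end{pmatrix},\qquad
A_k=M(y_k)B(W_{k+1})\cdots B(W_{k+N-1}).
\]
Under \eqref{eq:rat}, direct multiplication gives
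\begin{equation}
M(y_k)B(W_{k+1})
=\begin{pmatrix}1+\zeta y_k&y_{k+1}\\ \zeta(1+y_k)&\zeta y_{k+1}\end{pmatrix}
=B(W_{k+N})M(y_{k+1}).
\label{eq:lax}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By \eqref{eq:lax}, $A_k$ and $A_{k+1}$ are cyclic rearrangements of the same
product, so they have the same trace. Expand this trace over index sequences.
Number the factors of $A_k$ from $0$ to $N-1$, and let $S$ be the set of
factors whose second column is used. The zero entry of $M$ removes the
inadmissible sets. Each run contributes one factor $\zeta$ where it ends, and
there is a further factor $1+y_k$ if $N-1\in S$. Hence
\[
\operatorname{tr}A_k=\sum_{S\text{ admissible}}
\zeta^{\operatorname{runs}(S)}\prod_{j\in S}X_j,\qquad
X=\bigl(y_k,W_{k+1},\dots,W_{k+N-2},W_{k+N-1}(1+y_k)\bigr).
\]
The coefficient of $\zeta^m$ is subtraction-free and independent of $k$. By
\eqref{eq:xuw}, its image under $\trop$ is $H_m(x^k)$. Thus
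$H_m\circ F=H_m$ on $\mathbb R^N$, and Lemma~\ref{lem:map} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Suppose $H_1(x)\le d/2$. Singletons give $x_j\le d/2$ for every $j$. The sets
$\{1\}$ and $\{0,1\}$ give $x_1+\pos{x_0}\le d/2$. Both inequalities in
\eqref{eq:two} follow. The next state is therefore $F(x)$, which has the same
$H_1$, and induction applies. Each firing interval is $d-x_1^k\ge d-H_1$.

The sets $\{0\}$ and $\{1,\dots,N-1\}$ show that the sum $\Sigma$ in
\eqref{eq:sum} is at most $2H_1$. So $H_1\le d/2$ requires $\Sigma\le d$, that
is, $(N-2)d\le T$. Conversely, if $\Sigma\le0$, take all overlaps equal. If
$0<\Sigma\le d$, take $x_0=x_{N-1}=\Sigma/2$ and the others zero.
\end{proof}

The invariants have a direct meaning when the overlapping pairs are far apart.
Say that the fleet is \emph{resolved} at a firing if every $x_j$ lies in
$(0,d/2]$ or in $(-\infty,-d/2]$, and no two cyclically consecutive entries are
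positive.

\begin{corollary}[Pairs recover their overlaps]
\label{cor:pairs}
If a standard fleet is resolved at two firings, the multiset of its positive
overlaps is the same at both.
\end{corollary}

\begin{proof}
Let $\alpha_1\ge\dots\ge\alpha_p$ be the positive overlaps of a resolved state.
A run with $r\ge1$ positive entries has at least $r-1$ entries that are at most
$-d/2$, so its sum is at most its largest entry. A run with no positive entry
has a negative sum. Hence $H_m=\alpha_1+\dots+\alpha_m$ for $m\le p$. With
$H_0=0$, we also have $H_{p+1}<H_p$ whenever $H_{p+1}$ is defined. The $H_m$
therefore determine $p$ and the $\alpha_i$. Since $H_1\le d/2$, they are
conserved by Theorem~\ref{th:main}(a) and (b).
\end{proof}

When $L\le1$, there is an open set of resolved states with
$p=\lfloor N/2\rfloor$ distinct positive overlaps. On it the $H_m$ are
functionally independent.

\subsection{Separation of nearby trajectories}

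\begin{lemma}
\label{lem:degree}
If a subtraction-free function $R$ equals a ratio of real polynomials of total
degree at most $D$, then $\trop R$ is $2D$-Lipschitz in the supremum norm.
\end{lemma}

\begin{proof}
For $p$ outside finitely many hyperplanes, a single monomial dominates each of
the two polynomials at $(e^{tp_j})_j$ as $t\to\infty$. There $\trop R$ is a
difference of two maxima of linear forms, each form having $\ell^1$-norm at
most $D$. By continuity the same formula holds everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Fix $k\in\{0,\dots,N-2\}$. Put $Y_j=y_{k+j(N-1)}$ and
$A^{(j)}=A_{k+j(N-1)}$. We work over the field of rational functions in the $N$
variables $y_k,W_{k+1},\dots,W_{k+N-1}$, and \emph{total degree} refers to
these variables. The aim is to bound the total degree of
\[
\Pi_j=\prod_{i=1}^jY_i(1+Y_i),
\]
whose image under $\trop$ determines the firing times.

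\emph{A continued fraction.} Applying \eqref{eq:lax} $N-1$ times gives
\begin{equation}
M(Y_j)A^{(j-1)}=A^{(j)}M(Y_j).
\label{eq:intertwine}
\end{equation}
A row $(1,\chi)$ is a left eigenvector of $A=A^{(j)}$ exactly when
\begin{equation}
\chi=A_{12}+(A_{22}-A_{11}+1)\chi-A_{21}\chi^2 .
\label{eq:riccati}
\end{equation}
The polynomials $A_{21}$, $A_{22}$ and $A_{11}-1$ are divisible by $\zeta$. So
\eqref{eq:riccati} has a unique solution $\chi_j$ in formal power series in
$\zeta$. Write $\chi_0=\sum_i\mu_i\zeta^i$. The entries of $A^{(0)}$ have total
degree at most $N$. Induction in \eqref{eq:riccati} shows that $\mu_i$ is a
polynomial of total degree at most $(2i+1)N$.

By \eqref{eq:intertwine}, $(1,\chi_j)M(Y_j)$ is a left eigenvector of
$A^{(j-1)}$. Its first entry has constant term $1$, so uniqueness gives
\[
\chi_{j-1}=\frac{Y_j}{1+\zeta(1+Y_j)\chi_j},\qquad\text{and hence}\qquad
M(Y_j)\binom{-\chi_{j-1}}{1}=-\zeta(1+Y_j)\chi_{j-1}\binom{-\chi_j}{1}.
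\]
Let $(Q_j,R_j)$ be the first row of $V_j=M(Y_j)\cdots M(Y_1)$. Iterating the
last identity yields
\begin{equation}
R_j-\chi_0Q_j\equiv0\pmod{\zeta^j}.
\label{eq:pade}
\end{equation}

\emph{A nonsingular linear system.} The rows $r_j=(Q_j,R_j)$ satisfy
$r_0=(1,0)$, $r_1=(1,Y_1)$ and
$r_j=r_{j-1}+\zeta Y_j(1+Y_{j-1})r_{j-2}$. No cancellation occurs. For $j\ge1$
we therefore have $Q_j(0)=1$, and the degrees of $Q_j$ and $R_j$ in $\zeta$ are
exactly $\lfloor j/2\rfloor$ and $\lfloor(j-1)/2\rfloor$. The two polynomials
are coprime, because $\det V_j=(-\zeta)^j\Pi_j$ and $Q_j(0)=1$.

Suppose $(\tilde Q,\tilde R)$ also satisfies \eqref{eq:pade}, with
$\tilde Q(0)=1$ and no larger degrees. Then $R_j\tilde Q-\tilde RQ_j$ has
degree at most $j-1$ and is divisible by $\zeta^j$, so it vanishes. Thus $Q_j$
divides $\tilde Q$, which forces $\tilde Q=Q_j$ and $\tilde R=R_j$. Hence
\eqref{eq:pade} is a nonsingular system of $j$ linear equations in $j$ unknown
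coefficients. Its entries are $0$, $\pm1$ or $\pm\mu_i$ with $i<j$. By Cramer's
rule, the coefficients of $Q_j$ and $R_j$ are ratios of polynomials of total
degree at most $2Nj^2$, with a common denominator.

\emph{The firing times.} Now set $\zeta=1$. The column $(1,1)^{\mathsf T}$ is
an eigenvector of $M(y)$ with eigenvalue $1+y$, so
$Q_j+R_j=\prod_{i\le j}(1+Y_i)$. The second row of $V_j$ is $(1+Y_j)r_{j-1}$.
Taking the determinant gives
\[
\Pi_j=(-1)^j\,\frac{Q_j+R_j}{Q_{j-1}+R_{j-1}}\,(Q_jR_{j-1}-R_jQ_{j-1}).
\]
This is a ratio of polynomials of total degree at most $8Nj^2$. By
Lemma~\ref{lem:degree},
\[
\trop\Pi_j=\sum_{i=1}^j\bigl(u_{k+i(N-1)}+\pos{u_{k+i(N-1)}}\bigr)
\]
is a $16Nj^2$-Lipschitz function of $(u_k,w_{k+1},\dots,w_{k+N-1})$.

On a two-writer trajectory, $s_{l+1}-s_l=d-w_{l+1}$. Together with
\eqref{eq:sum} and \eqref{eq:xuw}, this gives
$s_{l+N-1}-s_l=T+u_l+\pos{u_l}$. Therefore
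\[
s_{k+(j+1)(N-1)}=s_k+(j+1)T+u_k+\pos{u_k}+\trop\Pi_j\qquad(j\ge0),
\]
where $\Pi_0=1$. Since $k\le N-2$, the quantities $s_k$, $u_k$ and
$w_{k+1},\dots,w_{k+N-1}$ are Lipschitz in $x^0$, with a constant depending
only on $N$. This proves the quadratic bound. Finally, $x^0$ ranges over a
bounded subset of a hyperplane. Hence
$\mathcal N(n,\delta)=O(n^{2(N-1)})$ for each $\delta$, and the entropy is
zero.
\end{proof}

\section{The third writer: chaos just above the threshold}
\label{sec:chaos}

\begin{theorem}[Sharpness]
\label{th:chaos}
Consider a standard fleet with $N\ge3$. Let $0<\eta\le1/16$, suppose that
$(N-2)d\le\eta T/3$, and put $\Lambda=(T/d+5\eta)/(N-2)$. There is a segment of
launches, all with
\[
H_1(x^0)=\tfrac12(1+3\eta)\,d ,
\]
whose trajectories have entropy at least $\log2/\bigl(N(2\Lambda+4)\bigr)$. For
every $m\ge1$, the segment contains two launches with
$\|x^0-\tilde x^0\|_\infty\le4^{1-m}d$ whose firing intervals differ by more
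than $d/4$ within the first $mN(2\Lambda+4)$ firings.
\end{theorem}

If $L\le1/48$ we may take $\eta=3L$, so that $H_1=(1+9L)d/2$. Since two-writer
trajectories have zero entropy, the constant $1/2$ in
Theorem~\ref{th:main}(b) cannot be increased for any $N\ge3$.

The construction sends one overlapping pair through $N-2$ lone jobs. We take
$d=1$ and record firing times in a moving frame, subtracting $P$ for each cycle
elapsed. A job that writes alone is at rest in this frame. An isolated pair
with gap $\frac12-\varepsilon$ keeps its gap and fires
$\frac12+\varepsilon$ later on each cycle. It therefore drifts towards the next
lone job.

\begin{lemma}[One encounter]
\label{lem:encounter}
Let $\varepsilon,\varepsilon'\in[\eta,2\eta]$ and
$h=(2\varepsilon'-\varepsilon)/3$. Suppose three jobs fire with consecutive
gaps $\frac12-\varepsilon$ and $\frac32+h$, the last of them at $z$, and no
other job interferes. Three cycles later they fire at
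\[
z'=z-1+\tfrac53(\varepsilon+\varepsilon'),\qquad
z'+\tfrac32-2h+\varepsilon',\qquad z'+2-2h .
\]
The first job is then alone, and the other two form a pair with gap
$\frac12-\varepsilon'$. Throughout the three cycles, all their writes lie in
$[z-2,z+3]$.
\end{lemma}

\begin{proof}
Consider one burst with firing gaps $a$ and $b$. Introduce a clock $U$ by
$\dd t=\max(n,1)\,\dd U$, where $n$ is the number of writers. In this clock the
writes are unit intervals, starting at $0$, $p$ and $p+q$, say. Integrating
$\max(n,1)$ gives
\[
a=p,\qquad b=q+\min(q,\pos{1-p}),\qquad
a'=p+\min(p,\pos{1-q}),\qquad b'=q ,
\]
where $a'$ and $b'$ are the gaps between the completions. Computing takes a
time $T$ for every job, so these are also the next firing gaps. The first job
is delayed by $\pos{1-p}+\pos{1-p-q}$.

We have $0\le h\le\eta\le\varepsilon\le1/8$ and
$\varepsilon'=(\varepsilon+3h)/2\le1/8$. These bounds decide each minimum, and
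the three cycles are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccc}
\toprule
cycle & $a=p$ & $b$ & $b'=q$ & $a'$ & delay of first job\\
\midrule
1 & $\frac12-\varepsilon$ & $\frac32+h$ & $1-\varepsilon+h$ & $\frac12-h$
  & $\frac12+\varepsilon$\\
2 & $\frac12-h$ & $1-\varepsilon+h$ & $\frac12(1-\varepsilon+h)$ & $1-2h$
  & $\frac12+\varepsilon'$\\
3 & $1-2h$ & $\frac12(1-\varepsilon+h)$ & $\frac12-\varepsilon'$
  & $\frac32-2h+\varepsilon'$ & $2h$\\
\bottomrule
\end{tabular}
\end{center}
The first job starts at $z-2+\varepsilon-h$, and adding its three delays gives
$z'$. Each burst is a single busy period of length $3$ that begins in
$[z-2,z]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
Put $K=N-2$. The hypotheses give $\eta\Lambda\ge3$, and so $\Lambda\ge48$.

\emph{Schedules.} Given a sequence $(\xi_j)_{j\ge-1}$ with
$|\xi_j|\le\eta/4$, define
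\begin{gather*}
\varepsilon_i=\tfrac32\eta+\xi_{i+K}-\xi_i\in[\eta,2\eta]\quad(i\ge-1),\qquad
h_i=\tfrac13(2\varepsilon_i-\varepsilon_{i-1}),\\
z_i=i\Lambda+\tfrac53(\xi_{i-1}+\xi_i),\qquad
z_i'=z_i-1+\tfrac53(\varepsilon_{i-1}+\varepsilon_i)\quad(i\ge0).
\end{gather*}
Since $K\Lambda=T+5\eta$, these satisfy $z_{i+K}=z_i'+P$.

In the intended motion, encounter $i$ takes place with a lone job at $z_i$. It
changes the pair's parameter from $\varepsilon_{i-1}$ to $\varepsilon_i$ and
leaves a lone job at $z_i'$. That job is met again one turn later, at
$z_{i+K}$. After encounter $i$ the pair drifts for $n_i$ cycles. By
Lemma~\ref{lem:encounter}, it arrives in position for encounter $i+1$ if
\[
z_{i+1}-z_i'=\tfrac72-2h_i+h_{i+1}+n_i\bigl(\tfrac12+\varepsilon_i\bigr).
\]
Substituting the definitions turns this condition into
\begin{equation}
2\xi_{i+K+1}=\Gamma+E_i-3n_i\bigl(\tfrac12+\varepsilon_i\bigr),
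\label{eq:xi}
\end{equation}
where
\[
\Gamma=3\Lambda-\tfrac{15}2-\tfrac{27}2\eta\in[3\Lambda-9,3\Lambda],\qquad
E_i=7\xi_{i+1}+2\xi_{i-1}-7\xi_{i+K-1},\qquad |E_i|\le4\eta .
\]
The right side of \eqref{eq:xi} involves only the $\xi_j$ with $j\le i+K$.

Start with $\xi_{-1}=\dots=\xi_{K-1}=0$ and
$\xi_K=\tau\in I_0:=[-\eta/4,\eta/4]$. In the corresponding launch, the lone
jobs are due to fire at $0,\Lambda,\dots,(K-1)\Lambda$. The pair has gap
$\frac12-\frac32\eta$, and its second member fires at $-\frac32-h_0$. All these
firings fall within a time $T$ of the first, so they define a state of the
fleet. This state is affine in $\tau$, with
$\|\dd x^0/\dd\tau\|_\infty=2/3$. Its only positive overlap is
$\frac12+\frac32\eta$, which is therefore its value of $H_1$.

Any solution of \eqref{eq:xi} with positive integers $n_i$ and
$|\xi_j|\le\eta/4$ describes the actual trajectory from this launch. Indeed,
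consecutive $z_j$ differ by at least $\Lambda-1$, and $z_i-1\le z_i'\le z_i$.
So the lone jobs do not meet one another, and no other write enters
$[z_i-2,z_i+3]$ during encounter $i$. During the drift that follows, the pair
writes inside $[z_i'+1,z_{i+1}]$, where it is isolated. Induction on $i$, using
Lemma~\ref{lem:encounter}, gives the assertion.

\emph{Two choices at each encounter.} Suppose that $n_0,\dots,n_{i-1}$ have
been chosen, together with a closed interval $I_i\subset I_0$ on which the
following hold.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Each $\xi_j$ with $j\le i+K$ is affine in $\tau$ and bounded by $\eta/4$
in absolute value.
\item The function $\xi_{i+K}$ maps $I_i$ onto $[-\eta/4,\eta/4]$.
\item If $\sigma_i$ is the absolute slope of $\xi_{i+K}$, every earlier $\xi_j$
has absolute slope at most $\sigma_i/4$.
\end{enumerate}
These hold for $i=0$, with $\sigma_0=1$. They imply that $\varepsilon_i$ has
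absolute slope at least $3\sigma_i/4$. Its values
$\varepsilon^-<\varepsilon^+$ at the ends of $I_i$ therefore differ by at least
$3\eta/8$. Consider the integers $n$ with
\begin{equation}
\frac{\Gamma+5\eta}{3(\frac12+\varepsilon^+)}<n<
\frac{\Gamma-5\eta}{3(\frac12+\varepsilon^-)} .
\label{eq:window}
\end{equation}
This window has length
\[
\frac{\Gamma(\varepsilon^+-\varepsilon^-)-5\eta(1+\varepsilon^++\varepsilon^-)}
{3(\frac12+\varepsilon^+)(\frac12+\varepsilon^-)}
\ge\frac{64}{75}\cdot\frac{9\eta\Lambda-77\eta}{8}>2 .
\]
So it contains at least two integers, and they lie between $\Lambda$ and
$2\Lambda$.

For each such $n_i=n$, the right side of \eqref{eq:xi} exceeds $\eta$ at one
end of $I_i$ and is below $-\eta$ at the other. Hence $\xi_{i+K+1}$ maps a
closed subinterval $I_{i+1}$ onto $[-\eta/4,\eta/4]$. Its absolute slope
satisfies
\[
2\sigma_{i+1}\ge\bigl(\tfrac94n-16\bigr)\sigma_i\ge8\sigma_i .
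\]
Thus (1)--(3) hold at stage $i+1$, and $|I_i|\le4^{-i}\eta/2$. Different
integers give disjoint subintervals, since at a fixed $\tau$ they change the
right side of \eqref{eq:xi} by at least $3/2$. Keep two integers at every
stage. Each infinite sequence of choices then determines a launch, by nested
intervals.

\emph{Counting.} Suppose two sequences of choices first differ at stage $i<m$,
with $n_i<\tilde n_i$. Compare the trajectories $n_i$ cycles after encounter
$i$. The same pair has completed the same number of cycles in both. The
interval from the firing of its second member to the next firing is at most
$\frac32+\frac1{16}$ in one trajectory and at least $2$ in the other. Because
the cyclic order is fixed, this interval has the same index in both firing
sequences.

At most $m(2\Lambda+3)$ cycles have elapsed, and each encounter moves the pair
back one place in the firing order. The interval is therefore among the first
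$mN(2\Lambda+4)$. We obtain $2^m$ trajectories that are pairwise separated by
more than $1/4$ within that many firings, which proves the entropy bound. Two
launches whose choices first differ at stage $m-1$ lie in a common $I_{m-1}$,
which proves the last claim.
\end{proof}

\section{What this says operationally}
\label{sec:practice}

\paragraph{A permanent stagger need not be collision-free.} In a standard
fleet, the condition $H_1\le d/2$ can be checked at a single firing. It asks
that each admissible run of $j$ gaps span at least $(j-\frac12)d$. It then
guarantees for all time that at most two jobs write together and that firings
are at least $d/2$ apart. A collision-free schedule needs $(N-1)d\le T$
\cite[Proposition~16]{lrt}, while this one needs only $(N-2)d\le T$. No
two-writer schedule does better. Its cycles last at most $T+2d$, and the
storage must serve $Nd$ per cycle.

\paragraph{At light load, half of the contending states are covered.} Fix $N$,
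let $d/T\to0$, and draw the gaps uniformly from their simplex. With probability
$1-O((d/T)^2)$, at most one gap is below $Nd$. In that case $H_1>0$ exactly when
the smallest gap is below $d$, and then $H_1=d-\min_jg_j$. Hence the
conditional probability of $H_1\le d/2$, given $H_1>0$, tends to $1/2$. These
launches collide, yet they separate from one another at most quadratically.

\paragraph{Burst sizes have a reference law.} Under the measure of
Proposition~\ref{prop:measure}, a standard fleet has $n$ writers with
probability proportional to $(d/T)^nN!/(N-n)!$, the classical finite-source
law. The probability of two or more writers is then $7.2\%$ at
$(N,L)=(8,0.3)$ and $64.3\%$ at $(32,0.9)$. The time averages measured in
\cite[\S6.4]{lrt}, under a different launch law, are $7.0\pm0.8\%$ and
$63.9\pm1.3\%$.

\section{Limitations}
\label{sec:limits}

Theorems~\ref{th:main} and \ref{th:chaos} are proved for the standard fleet
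only. A binding cap or another storage rule generally changes the shift
$\pos{x_0}$ in \eqref{eq:F}, and the identity \eqref{eq:lax} depends on its
exact value. The results of \S\ref{sec:pair} and \S\ref{sec:measure} allow any
cap and any anonymous rule. No result here covers asynchronous checkpoints,
delayed control or random work.

The threshold $d/2$ is sharp as a bound valid at all loads. At a fixed load, we
do not claim that every launch above it is chaotic, and
Theorem~\ref{th:chaos} does not reach the loads simulated in \cite{lrt}.
Proposition~\ref{prop:measure} leaves room for a null set of launches that
approach a partial cluster.

\section{Relation to earlier work, and an open question}
\label{sec:earlier}

The model, the pair theorem and the reciprocal spectrum near synchrony come
from \cite{lrt}. The density in Proposition~\ref{prop:measure} belongs to the
theory of insensitive queueing networks \cite{bcmp,kelly,bp}. Our use of it is
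to answer, for almost every launch, the clustering question left open in
\cite[Corollary~10]{lrt}.

The algebra in \S\ref{sec:fleet} follows established methods. The passage from
rational to piecewise-linear soliton equations, including the Lotka--Volterra
case, is due to Tokihiro, Takahashi, Matsukidaira and Satsuma \cite{ttms}.
Traces of monodromy matrices are the usual source of invariants for periodic
reductions; see \cite{hkw}. Path formulas for the invariants of box-ball
systems appear in \cite{mit}. Quadratic degree growth for reductions of the
Hirota--Miwa equation was proved by Mase \cite{mase}. Hone, Roberts and
Vanhaecke \cite{hrv} solve related Volterra maps by Stieltjes fractions and
Hankel determinants, and our proof of the separation bound is a version of that
method. Chaos is also known in deterministic queues with other service rules
\cite{csr,fhh}.

To our knowledge, the new steps are the identification of the sharing dynamics
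with the integrable map \eqref{eq:F}, the use of $H_1$ to keep a fleet in the
region where that map applies, and the chaotic trajectories just outside that
region. The main open question is whether, for some standard fleet, the
launches with a positive Lyapunov exponent have positive measure.

\section{Conclusion}

Pair neutrality holds for any two jobs on memoryless anonymous resources with
exclusive phases. In a standard fleet it extends to $N$ jobs, as
$\lfloor N/2\rfloor$ conservation laws that hold while at most two jobs write
together. The inequality $H_1\le d/2$ secures this regime permanently. At light
load, launches only slightly above that bound already have positive entropy,
for every $N\ge3$.

\end{document}
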